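# A One-Lemma Proof of the Convergence Rate of the Loop Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation asks for the discounted value of a state in an unknown Markov reward process. Dai and Walter showed that their loop estimator finds the value of a state $s$ from a single path of length $T$ with error $\widetilde O(\sqrt{\tau_s/T})$, where $\tau_s$ is the maximal expected hitting time of $s$. We give a short proof of their theorem. A single potential function shows that a product over the completed loops decays exponentially in $T$, and this bounds both the number of visits and the estimation error. The only probabilistic tools are Markov's inequality and the Markov property at deterministic times. The resulting bound also saves a logarithmic factor and improves $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$.

## 1 Introduction

A reinforcement learning agent that follows a fixed Markov policy observes a *Markov reward process* (MRP). If it cannot restart the process, it must evaluate the policy from one dependent sample path. The *loop estimator* of Dai and Walter (2021) cuts this path at the visits to a state $s$ and estimates the value $v(s)$ by a ratio of two sums over the resulting loops.

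Their main theorem (Theorem 4.5 there) concerns rewards in $[0,r_{\max}]$, a discount factor $\gamma$, and $T>e\delta\tau_s$ steps. It states that, with probability at least $1-\delta$, the path visits $s$ at least $\widetilde\Omega(T/\tau_s)$ times and

$$
|\hat v_T(s)-v(s)|=\widetilde O\left(\frac{r_{\max}}{(1-\gamma)^2}\sqrt{\frac{\tau_s}{T}\log\frac1\delta}\right).\tag{1}
$$

Their proof first treats a fixed number of loops, using independence and Hoeffding's inequality. It then converts loops into steps, using an exponential tail bound for return times, a union bound over the loops, and an inversion by the Lambert $\mathcal W$ function.

We work with steps from the start. A large error forces a certain product over the completed loops to be at least one, although each factor has mean at most $1-a$ for some $a>0$. The next visit to $s$ is always at most $\tau_s$ steps away in expectation, so a loss of $a$ per loop can be spread out as a loss of $a/\tau_s$ per step. After fixing notation (Section 3), we make this precise in Lemma 4.1 and deduce the convergence rate for one state (Theorem 4.2) and for all states (Corollary 4.3).

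This note makes two contributions:

- It derives both assertions of the theorem from one elementary lemma, with no analysis at a fixed number of loops and no tail bound for return times.
- It sharpens (1) by removing the hidden logarithm and a factor of $(1-\gamma)^{-1/2}$.

The complete proof is in Appendix A. Appendix B contains two refinements on which that proof does not depend.

## 2 Related works

The estimator in this form, the Bellman equation over loops, and the rate (1) are due to Dai and Walter (2021). Fox and Glynn (1989) had used regeneration to estimate discounted costs, and Subramanian and Mahajan (2019) used similar estimates for policy gradients. The only earlier proof of (1) that we know is the original one, which also appears in Dai (2022). It takes its return-time bound from Lee, Ozdaglar, and Shah (2013). Its last step substitutes a random number of loops into a bound proved for a fixed number, which calls for a further union bound or a maximal inequality. That step does not arise here.

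Other single-path analyses also index the argument by visits. Lee, Ryu, and Aggarwal (2026) prescribe a number of visits and separately bound the time needed to collect them. Banerjee and Alquier (2026) study long-run averages with an exponential supermartingale indexed by regeneration cycles. They stop it at the first cycle that ends after the horizon and obtain bounds in terms of the observed cycle lengths. Our potential looks ahead to the same moment, but it is indexed by steps.

The ingredients of the potential are classical. Expected hitting times are the standard Lyapunov functions for the criterion of Foster (1953). Contracting a potential and then applying Markov's inequality is the multiplicative drift method (Doerr and Goldberg 2010). Closest to our lemma is an argument presented by Rosenthal (2002), which counts returns to a set by multiplying a drift function by a fixed factor at each return. The constant-factor case of Lemma 4.1 is a version of that argument. We let the factor depend on the loop, so that the same potential also controls the error. The factors come from Chernoff's method, used to test a candidate value as in Waudby-Smith and Ramdas (2024).

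## 3 Preliminaries

### 3.1 Markov reward processes and Markov chains

Let $(X_t,R_t)_{t\ge0}$ be an MRP on $S$ states with rewards in $[0,r_{\max}]$ and an arbitrary initial distribution. We write $\mathbb E_x$ for expectation when $X_0=x$. Let $\mathcal F_t$ be generated by $X_0,R_0,\dots,X_{t-1},R_{t-1},X_t$. The Markov property says that, given $\mathcal F_t$, the process $(X_{t+u},R_{t+u})_{u\ge0}$ is the same MRP started at $X_t$.

**Definition 3.1 (Next visit and maximal expected hitting time).** For a fixed state $s$, let

$$
\nu_t:=\inf\{u>t: X_u=s\},\qquad \tau_s:=\max_x\mathbb E_x[\nu_0].
$$

### 3.2 Problem statement

Given $\gamma\in[0,1)$, the task is to estimate $v(s):=\mathbb E_s\big[\sum_{t\ge0}\gamma^tR_t\big]$ from the first $T$ steps of one path. We make the same assumption as Dai and Walter.

**Assumption 3.1 (Reachability).** $\tau_s<\infty$.

By the Markov property, for every $t\ge0$,

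$$
\mathbb E[\nu_t-t\mid\mathcal F_t]\le\tau_s.\tag{2}
$$

In particular, $s$ is almost surely visited infinitely often.

### 3.3 Loops

Let $0\le W_1<W_2<\cdots$ be the times of the visits to $s$. The $n$-th *loop* runs from $W_n$ to $W_{n+1}$. We associate with it the quantities

$$
I_n:=W_{n+1}-W_n,\qquad G_n:=\sum_{u=0}^{I_n-1}\gamma^uR_{W_n+u},\qquad D_n:=1-\gamma^{I_n}.
$$

Let $N_t:=\#\{n\ge1:W_{n+1}\le t\}$ count the loops completed by step $t$. Each of them begins with a visit before step $t$, so $N_t$ is a lower bound on the number of such visits.

## 4 Main results

### 4.1 Loop Bellman equation and loop estimator

In our notation, the loop Bellman equation of Dai and Walter reads

$$
\mathbb E_s[G_1]=v(s)\,\mathbb E_s[D_1].\tag{3}
$$

We include its short proof in Appendix A.1. The loop estimator solves the empirical version of (3):

$$
\hat v_T(s):=\frac{\sum_{n\le N_T}G_n}{\sum_{n\le N_T}D_n}.
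$$

As in their algorithm, $\hat v_T(s):=0$ if $N_T=0$.

### 4.2 Rates of convergence

The following lemma turns decay per loop into decay per step.

**Lemma 4.1 (Products over loops).** *Let $a>0$, and let $\xi_n=f(I_n,G_n)$ for a fixed measurable function $f$. Suppose that*

$$
\tfrac12\le\xi_n\le2-a\qquad\text{and}\qquad\mathbb E_s[\xi_1]\le1-a.
$$

*Then the product $M_t:=\prod_{n\le N_t}\xi_n$ satisfies, for every $T\ge0$,*

$$
\mathbb E[M_T]\le4e^{-aT/(2\tau_s)}.
$$

A constant factor counts the visits, and an exponential factor bounds the error.

**Theorem 4.2 (Convergence rate over steps).** *Let $T\ge1$, $\delta\in(0,1)$, and $L:=\log(12/\delta)$. With probability at least $1-\delta$,*

$$
N_T\ge\frac{T}{4\tau_s}-L
\qquad\text{and}\qquad
|\hat v_T(s)-v(s)|\le\frac{r_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{8\tau_sL}{T}}.
$$

**Remark 4.1.** Theorem 4.2 contains both assertions of the original theorem.

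The first inequality gives $N_T\ge T/(8\tau_s)$ once $T\ge8\tau_sL$. Hence $N_T\ge\lfloor T/(8\tau_sL)\rfloor$ for every $T$, which is the $\widetilde\Omega(T/\tau_s)$ bound. Rounding down is unavoidable, since a short path may miss $s$.

The second inequality implies (1). The explicit form of (1) in the appendix of Dai and Walter is $r_{\max}(1-\gamma)^{-2}\sqrt{e\tau_s\Lambda\log(4/\delta)/(2T)}$, where $\Lambda:=\log(T/(\delta\tau_s))>1$. Our bound is at most $\sqrt{12(1-\gamma)/\Lambda}$ times this expression.

**Remark 4.2.** Like the original proof, Theorem 4.2 treats a fixed $T$. Replacing $\delta$ by $\delta/(T(T+1))$ and summing over $T$ makes both bounds hold for all $T$ simultaneously, with $L=\log(12T(T+1)/\delta)$. Appendix B.1 gives a smaller logarithm.

Applying the theorem to each state with $\delta/S$ in place of $\delta$ gives the $\ell_\infty$ bound.

**Corollary 4.3 (Convergence rate over all states).** *If every $\tau_s$ is finite, then with probability at least $1-\delta$,*

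$$
\max_s|\hat v_T(s)-v(s)|\le\frac{r_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{8\max_s\tau_s}{T}\log\frac{12S}{\delta}}.
$$

## 5 Discussions

The original argument could be shortened by counting visits in blocks of about $2\tau_s$ steps. It would still need the independence of the loops, one concentration bound for the error, another for the count, and a device for the random index $N_T$. Lemma 4.1 replaces all four with a one-step calculation that has two cases: the next state is $s$, or it is not.

The transition structure enters only through (2). The proof therefore applies unchanged on a countable state space with $\sup_x\mathbb E_x[\nu_0]<\infty$. If the path starts in the recurrent class of $s$, the maximum defining $\tau_s$ may be restricted to that class.

## A Detailed proofs

We abbreviate $\tau_s$, $v(s)$ and $\hat v_T(s)$ to $\tau$, $v$ and $\hat v_T$.

### A.1 Proof of Equation (3)

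If $X_0=s$, then $\sum_{t\ge0}\gamma^tR_t=G_1+\gamma^{I_1}\sum_{u\ge0}\gamma^uR_{I_1+u}$. On the event $\{I_1=t\}\in\mathcal F_t$ we have $X_t=s$, so the last sum has conditional mean $v$. Taking expectations gives $v=\mathbb E_s[G_1]+v\,\mathbb E_s[\gamma^{I_1}]$. ∎

### A.2 Proof of Lemma 4.1

The hypotheses force $a\le\frac12$. The product $M_t$ is $\mathcal F_t$-measurable, with $M_0=1$ and $0<M_t\le2^t$. Define the potential $\Phi_t$ by

$$
Q_t:=M_{\nu_t}+\frac a\tau(\nu_t-t)M_t,\qquad\Phi_t:=\mathbb E[Q_t\mid\mathcal F_t].
$$

The visit at $\nu_t$ completes one loop, or none if it is the first visit. Hence $M_{\nu_t}/M_t\in[\frac12,2-a]$. If $X_t=s$, that loop starts at $t$, so the ratio has conditional mean $\mathbb E_s[\xi_1]\le1-a$. By (2), the second term of $Q_t$ has conditional mean between $0$ and $aM_t$. Therefore

$$
\tfrac12M_t\le\Phi_t\le2M_t,\qquad\text{and}\qquad\Phi_t\le M_t\ \text{ if }X_t=s.\tag{4}
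$$

Now advance one step. If $X_{t+1}\ne s$, then $\nu_{t+1}=\nu_t$ and $M_{t+1}=M_t$. Otherwise $\nu_t=t+1$. Thus

$$
Q_t-\frac a\tau M_t=\begin{cases}Q_{t+1}&\text{if }X_{t+1}\ne s,\\ M_{t+1}&\text{if }X_{t+1}=s.\end{cases}
$$

Given $\mathcal F_{t+1}$, the right side has conditional mean at least $\Phi_{t+1}$, by definition in the first case and by (4) in the second. Conditioning on $\mathcal F_t$ and using $M_t\ge\Phi_t/2$, we get

$$
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-\frac a\tau M_t\le\Big(1-\frac a{2\tau}\Big)\Phi_t\le e^{-a/(2\tau)}\Phi_t.\tag{5}
$$

Since $\Phi_0\le2$, it follows that $\mathbb E[M_T]\le2\,\mathbb E[\Phi_T]\le4e^{-aT/(2\tau)}$. ∎

### A.3 Proof of Theorem 4.2

We bound the probabilities of three bad events by $4e^{-L}=\delta/3$ each.

*Too few visits.* Lemma 4.1 with $\xi_n=a=\frac12$ gives $\mathbb E[e^{-N_T}]\le\mathbb E[2^{-N_T}]\le4e^{-T/(4\tau)}$. By Markov's inequality, $\mathbb P[N_T<T/(4\tau)-L]\le4e^{-L}$.

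*An estimate that is too high or too low.* Rescale the rewards so that $r_{\max}=1-\gamma$. Then $0\le G_n\le D_n\le1$, and both $v$ and $\hat v_T$ lie in $[0,1]$. The claimed error bound becomes

$$
\varepsilon:=\sqrt{\frac{8\tau L}{(1-\gamma)T}}.
$$

The two remaining bad events are $B_c:=\{(c-v)(\hat v_T-c)>0\}$ for $c=v\pm\varepsilon$. If $c\notin[0,1]$, then $B_c$ is empty. Otherwise $\varepsilon\le1$, and we set

$$
U_n:=\frac{c-v}{2}(G_n-cD_n),\qquad\xi_n:=e^{U_n},\qquad a:=\frac{(1-\gamma)\varepsilon^2}{4}\le\frac14.
$$

Both $G_n$ and $cD_n$ lie in $[0,D_n]$, so $|U_n|\le\varepsilon D_n/2\le\frac12$. This gives $\frac12\le\xi_n\le\frac74\le2-a$. Moreover,

$$
\begin{aligned}
\mathbb E_s[\xi_1]
&\le1+\mathbb E_s[U_1]+\mathbb E_s[U_1^2]&&\triangleright\ e^u\le1+u+u^2\text{ for }|u|\le1\\
&\le1-\frac{\varepsilon^2}{2}\mathbb E_s[D_1]+\frac{\varepsilon^2}{4}\mathbb E_s[D_1]&&\triangleright\ \text{(3) and }D_1^2\le D_1\\
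&\le1-a&&\triangleright\ D_1\ge1-\gamma.
\end{aligned}
$$

So Lemma 4.1 applies. By the definition of the estimator,

$$
\log M_T=\frac{c-v}{2}(\hat v_T-c)\sum_{n\le N_T}D_n,
$$

where both sides vanish if $N_T=0$. Thus $M_T\ge1$ on $B_c$, and Markov's inequality gives $\mathbb P[B_c]\le\mathbb E[M_T]\le4e^{-aT/(2\tau)}=4e^{-L}$. ∎

## B Additional results

### B.1 All steps simultaneously

**Corollary B.1.** *Let $L_T:=\log(24T/(\delta\tau))$. With probability at least $1-\delta$, every $T>e\delta\tau$ satisfies*

$$
N_T\ge\frac T{4\tau}-L_T\qquad\text{and}\qquad|\hat v_T-v|\le\frac{r_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{16\tau L_T}{T}}.
$$

*Proof.* The inequality of Ville (1939) states that a nonnegative supermartingale $(Z_t)$ satisfies $\mathbb P[\sup_tZ_t\ge z]\le\mathbb E[Z_0]/z$ for $z>0$. By (5), it applies to $Z_t=e^{at/(2\tau)}\Phi_t$. Together with (4), it shows that, except with probability $4e^{-L}$,

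$$
\log M_t<L-\frac{at}{2\tau}\quad\text{for all }t.
$$

Use this in place of Markov's inequality in A.3, with $\varepsilon$ computed from any real horizon $T_0>0$. With probability at least $1-\delta$, we obtain $N_t\ge t/(4\tau)-L$ and a rescaled error of at most $\varepsilon$ for all $t\ge T_0$.

For each $k\ge0$, apply this statement with horizon $2^k\tau$ and failure probability $2^{-k-1}\delta$. If $2^k\tau\le T<2^{k+1}\tau$, the horizon exceeds $T/2$ and the corresponding $L$ is at most $L_T$. This proves the claim for $T\ge\tau$. For $e\delta\tau<T<\tau$, both bounds are trivial, because $L_T>1$ and the error never exceeds $r_{\max}/(1-\gamma)$. ∎

### B.2 Dependence on the discount factor

**Corollary B.2.** *Let $\kappa:=\tau+\gamma/(1-\gamma)$, so that $\kappa\le\tau/(1-\gamma)$. Theorem 4.2 remains true with the error bound*

$$
|\hat v_T-v|\le\frac{r_{\max}}{1-\gamma}\sqrt{\frac{8\kappa L}{T}}.
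$$

*Proof.* Let $\rho:=\mathbb E_s[I_1]$. When $X_t=s$, the second term of $Q_t$ has conditional mean exactly $(a\rho/\tau)M_t$. So for $a\le\frac12$, the proof of Lemma 4.1 works under the weaker mean condition $\mathbb E_s[\xi_1]\le1-a\rho/\tau$.

Telescoping $\gamma^t(I_1-t)$ gives

$$
I_1=\sum_{t<I_1}\gamma^t\big(\gamma+(1-\gamma)(I_1-t)\big).
$$

If $X_0=s$, then $I_1=\nu_t$ on the event $\{t<I_1\}\in\mathcal F_t$. Taking expectations and using (2) therefore yields $\rho\le\kappa\,\mathbb E_s[D_1]$.

The calculation in A.3 now shows that $\mathbb E_s[\xi_1]\le1-\varepsilon^2\rho/(4\kappa)$. We may thus take $a=\varepsilon^2\tau/(4\kappa)\le\frac14$, which gives $\mathbb P[B_c]\le4e^{-\varepsilon^2T/(8\kappa)}$. Choosing $\varepsilon=\sqrt{8\kappa L/T}$ completes the proof. ∎
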